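# The Exact List Size of Varshamov–Tenengolts Codes under Multiple Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** List decoding of $\delta$ deletions, $1\le\delta\le n$, with the binary Varshamov–Tenengolts (VT) codes of length $n$ is considered. For one deletion these codes are perfect: every received word has a list of size one. We ask what remains of this property for more deletions, and derive an exact formula for the list size of every received word in every VT code. All these lists have the same size $\bar\ell=\frac1{n+1}\sum_{i\le\delta}\binom ni$ if and only if $\delta$ is odd and $n+1$ has no odd prime factor $p\le\delta$. For $n=2^m-1$ and every $\delta$, the largest and the smallest list size of $\mathcal{VT}_0(n)$ are exactly those of the Hamming code under $\delta$ substitutions. For arbitrary $n$ and $\delta\ge3$, every list has size $(1+O(1/n))\bar\ell$, uniformly in $\delta$. Two deletions are exceptional: for $n\ge4$ the maximum list size is $\lfloor n/2\rfloor+1$, but lists of size one occur. Finally, the maximum list size for $\epsilon$ insertions is determined asymptotically for $2\le\epsilon=o(\sqrt n)$.

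## I. Introduction

Deleted and inserted symbols occur in DNA-based storage and whenever a receiver loses synchronization. The classical codes for these errors are those of Varshamov and Tenengolts [13]. Levenshtein showed that they correct one insertion or deletion [7]. He later showed that each of the $n+1$ VT codes of length $n$ is *perfect*: every word of length $n-1$ is a subsequence of exactly one codeword [8]. In this respect, VT codes resemble Hamming codes. Sloane's survey [12] describes their main properties.

After $\delta\ge2$ deletions, several codewords can be consistent with the received word, and a *list decoder* outputs all of them. Wachter-Zeh [14] gave such a decoder for VT codes and placed the maximum list size of $\mathcal{VT}_0(n)$ between $\binom n\delta/(n+1)$ and $n^{\delta-1}$. For fixed $\delta$, these bounds differ by a factor of about $\delta!$.

In the Hamming metric, perfectness has strong consequences beyond the unique decoding radius. For instance, all balls of a given odd radius contain the same number of codewords of a binary Hamming code. In the terminology of [4], the code is a *perfect multiple covering*. The usual explanation relies on the symmetries of the Hamming space, which the Levenshtein metric lacks. Even the number of subsequences of a word depends on the word.

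In this paper, we ask whether VT codes nevertheless stay perfect beyond one deletion: *does the size of the list depend on the received word at all?* If it depends neither on the word nor on the VT code, it has to equal

$$\bar\ell\triangleq\frac1{n+1}\sum_{i=0}^{\delta}\binom ni .$$

We answer this question by an exact formula that holds for all $n$, all $\delta\le n$, all VT codes and all received words. It has the following consequences.

- All lists of all VT codes of length $n$ have size exactly $\bar\ell$ if and only if $\delta$ is odd and $n+1$ has no odd prime factor $p\le\delta$. If $n+1$ is a prime or a power of two, this covers every odd $\delta\le n$.
- For $n=2^m-1$ and every $\delta\le n$, the maximum and minimum list sizes of $\mathcal{VT}_0(n)$ for $\delta$ deletions equal those of the Hamming code for $\delta$ substitutions.
- For $\delta=2$ and $n\ge4$, every VT code has maximum list size exactly $\lfloor n/2\rfloor+1$, and some VT code has a list of size one.
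- For $3\le\delta\le n$, every list has size $(1+O(1/n))\bar\ell$, with an absolute implied constant.

We also obtain a lower bound for list decoding insertions, which was left open in [14]. It is asymptotically tight for $o(\sqrt n)$ insertions.

To our knowledge, the list size of a general received word was not known for any $\delta\ge2$. The closest work is by Banerjee, Con, Wachter-Zeh and Yaakobi [1], who consider two errors and the *average* number of incorrect codewords in the list. They show that this number is below $(n+12)/4$ for insertions, and above $n/2-10$ for deletions after a further average over all VT codes. The Johnson-type bound of [14] was corrected by Hayashi and Yasunaga [6] and strengthened in [9], [15]. Such bounds use only the minimum distance and limit the list size from above. Two special cases of our formula are known. The empty received word gives the cardinality of the VT codes, which is due to Varshamov and Ginzburg (see [12]). The all-zero received words give their weight distribution (see [2]). As in [2], [12], we extract residue classes with roots of unity.

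The formula is also related to rook theory. Apart from the length, it depends on the received word only through the multiset which, by Goldman, Joichi and White [5], determines the rook numbers of the associated Ferrers board. Bloom and Saracino [3] proved a closely related invariance: rook-equivalent integer partitions are contained, in the sense of deleting rows and columns, in equally many partitions of each integer. Our results need an explicit expansion and, in particular, the fact that it contains only terms of one parity.

Section II fixes the notation. Section III proves the formula, and Section IV evaluates it for odd $\delta$, for Hamming lengths, and for $\delta=2$. Section V gives bounds for arbitrary parameters, and Section VI treats insertions.

## II. Preliminaries

### A. Notations and Definitions

All words are binary, and $[i,j]=\{i,i+1,\dots,j\}$. For $\mathbf r\in\mathbb F_2^N$, let $\mathcal I_\delta(\mathbf r)$ be the set of its supersequences of length $N+\delta$, and $\mathcal D_\epsilon(\mathbf r)$ the set of its subsequences of length $N-\epsilon$. Except in Section VI, the received word has length $N=n-\delta$, where $1\le\delta\le n$. It is well known, and also follows from Theorem 1, that

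$$|\mathcal I_\delta(\mathbf r)|=V\triangleq\sum_{i=0}^\delta\binom ni .$$

The coefficient of $t^k$ in a power series $f$ is denoted by $[t^k]f$, and it is zero for $k<0$. The elementary and the complete symmetric polynomials in variables $y_i$ are

$$e_k=[T^k]\prod_i(1+y_iT),\qquad h_k=[T^k]\prod_i(1-y_iT)^{-1}.$$

The definition gives

$$h_k(y_1,\dots,y_{w+1})-y_{w+1}\,h_{k-1}(y_1,\dots,y_{w+1})=h_k(y_1,\dots,y_w).\tag{1}$$

For $0\le i\le L$, we further have

$$h_i(1,q,\dots,q^{L-i})=q^{-i(i-1)/2}\,e_i(1,q,\dots,q^{L-1}),\tag{2}$$

since both sides are the same Gaussian binomial coefficient [10, Sec. I.2, Ex. 3].

### B. Varshamov–Tenengolts Codes

The *checksum* of a word $\mathbf x$ is the integer $\sigma(\mathbf x)=\sum_i ix_i$.

**Definition 1 (VT Codes and List Sizes).** For $a\in[0,n]$, let

$$\mathcal{VT}_a(n)\triangleq\{\mathbf c\in\mathbb F_2^n:\sigma(\mathbf c)\equiv a \bmod (n+1)\}.$$

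The list size of $\mathbf r\in\mathbb F_2^{n-\delta}$ is $\ell_a(\mathbf r)\triangleq|\mathcal{VT}_a(n)\cap\mathcal I_\delta(\mathbf r)|$.

Unless stated otherwise, congruences are modulo $n+1$. The VT codes partition $\mathbb F_2^n$, so the mean of $\ell_a(\mathbf r)$ over $a$ is $\bar\ell=V/(n+1)$. Complementing all bits shows that

$$\ell_a(\overline{\mathbf r})=\ell_{a'}(\mathbf r),\qquad a'\equiv\tfrac{n(n+1)}2-a.\tag{3}$$

Hence, when proving a bound for all $a$, we may assume that $\mathbf r$ has weight at most $N/2$.

We define the *checksum enumerator*

$$F_{\mathbf r}(n;z)\triangleq\sum_{\mathbf x}z^{\sigma(\mathbf x)},$$

where $\mathbf x$ runs over all words of length $n$ that contain $\mathbf r$ as a subsequence. Fourier inversion gives

$$\ell_a(\mathbf r)=\bar\ell+\frac1{n+1}\sum_{\omega^{n+1}=1,\ \omega\ne1}\omega^{-a}F_{\mathbf r}(n;\omega).\tag{4}$$

If $\omega$ has order $d$, where $d\mid n+1$, then

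$$\prod_{u=0}^n(1+t\omega^u)=\big(1-(-t)^d\big)^{(n+1)/d}.\tag{5}$$

In particular, $e_i(1,\omega,\dots,\omega^n)=0$ unless $d\mid i$.

## III. Exact Formula for the List Size

In this section, we compute the checksum enumerator of an arbitrary received word. By (4), this determines its list size in every VT code.

Let $\mathbf r$ have weight $w$, with ones in positions $p_1<\dots<p_w$. We call

$$b_j\triangleq p_j-2j,\qquad j\in[1,w],$$

the *heights* of $\mathbf r$. Thus $b_j$ is the number of zeros minus the number of ones in the prefix that ends with the $j$-th one.

**Theorem 1 (Main Theorem: Checksum Enumerator).** *Let $\mathbf r\in\mathbb F_2^N$ have heights $b_1,\dots,b_w$, and let $n=N+\delta$. Then*

$$F_{\mathbf r}(n;z)=z^{\sigma(\mathbf r)}\sum_{s=0}^{\lfloor\delta/2\rfloor}P_s(z)\,e_{\delta-2s}(1,z,\dots,z^n),\tag{6}$$

*where*

$$P_s(z)\triangleq z^{s(s+2w+1)}\,[T^s]\,\frac{\prod_{j=1}^{w+s}(1+Tz^{-2j})}{\prod_{j=1}^{w}(1+Tz^{b_j})}.\tag{7}$$

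*Proof:* We build $\mathbf r$ symbol by symbol and treat all lengths $n\ge0$ at once. The variable $z$ is omitted from the notation, so $F_{\mathbf r}$ is a sequence indexed by $n$ with entries in $\mathbb Z[z,z^{-1}]$.

Define linear operators $A_0,A_1$ on such sequences by $(A_0f)(0)=(A_1f)(0)=0$ and, for $n\ge1$,

$$\begin{aligned}(A_0f)(n)&=f(n-1)+z^n(A_0f)(n-1),\\ (A_1f)(n)&=z^nf(n-1)+(A_1f)(n-1).\end{aligned}$$

For a bit $c$, the word $\mathbf xc$ contains $\mathbf rc$ if and only if $\mathbf x$ contains $\mathbf r$. The word $\mathbf x\bar c$ contains $\mathbf rc$ if and only if $\mathbf x$ contains $\mathbf rc$. A one in position $n$ adds $n$ to the checksum. Therefore,

$$F_{\mathbf r0}=A_0F_{\mathbf r},\qquad F_{\mathbf r1}=A_1F_{\mathbf r}.\tag{8}$$

Next, we introduce sequences on which both operators act in a simple way. For integers $M,j,n\ge0$, let

$$Q_{j,n}(t)\triangleq\frac{\prod_{u=0}^n(1+tz^u)}{\prod_{u=0}^j(1-t^2z^{2u})},\qquad G_{M,j}(n)\triangleq[t^{n-M}]\,Q_{j,n}(t).$$

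Note that $G_{M,j}(n)=0$ for $n<M$. For $n\ge1$, comparing factors shows that

$$Q_{j,n}(t)=(1+tz^n)\,Q_{j,n-1}(t),\qquad Q_{j,n-1}(tz)=(1-t)\,Q_{j+1,n}(t).$$

We take the coefficient of $t^{n-M-1}$ in both identities. The first one yields

$$G_{M+1,j}(n)=G_{M,j}(n-1)+z^nG_{M+1,j}(n-1).\tag{9}$$

The second one, followed by (9), yields

$$\begin{aligned}z^{n-M-1}G_{M,j}(n-1)&=G_{M+1,j+1}(n)-G_{M+2,j+1}(n)\\&=G_{M+1,j+1}(n)-G_{M+1,j+1}(n-1)-z^nG_{M+2,j+1}(n-1).\end{aligned}$$

Since $G_{M+1,j}(0)=G_{M+1,j+1}(0)=0$, these two recursions say that

$$G_{M+1,j}=A_0G_{M,j},\qquad G_{M+1,j+1}=A_1\big(z^{-M-1}G_{M,j}+G_{M+2,j+1}\big).\tag{10}$$

We now prove by induction on $N$ that

$$F_{\mathbf r}=z^{\sigma(\mathbf r)}\sum_{k\ge0}c_k\,G_{N+2k,\,w+k},\qquad c_k\triangleq(-1)^kz^{k(k+2w+1)}h_k(z^{b_1},\dots,z^{b_w}).\tag{11}$$

On any initial segment of indices $n$, only finitely many terms are nonzero. The operators may therefore be applied term by term.

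For the empty word, $c_0=1$ and all other $c_k$ vanish. The claim holds because

$$G_{0,0}(n)=[t^n]\,\frac{\prod_{u=1}^n(1+tz^u)}{1-t}=\prod_{u=1}^n(1+z^u).$$

Assume that (11) holds for $\mathbf r$. Appending a zero changes neither the checksum, nor the weight, nor the heights. Hence (11) for $\mathbf r0$ follows from (8) and (10).

Appending a one increases the checksum by $N+1$ and the weight by one, and it adds the height $b_{w+1}=N-2w-1$. Let $c'_k$ be the coefficients that belong to $\mathbf r1$, with $c'_{-1}=0$. By (10), the right-hand side of (11) for $\mathbf r1$ is

$$z^{\sigma(\mathbf r)+N+1}\sum_{k\ge0}c'_k\,G_{N+2k+1,\,w+k+1}=z^{\sigma(\mathbf r)}A_1\sum_{k\ge0}\big(z^{-2k}c'_k+z^{N+1}c'_{k-1}\big)G_{N+2k,\,w+k}.\tag{12}$$

Write $h'_k=h_k(z^{b_1},\dots,z^{b_{w+1}})$, so that $c'_k=(-1)^kz^{k(k+2w+3)}h'_k$. We have

$$N+1+(k-1)(k+2w+2)=k(k+2w+1)+b_{w+1},$$

and thus, by (1),

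$$z^{-2k}c'_k+z^{N+1}c'_{k-1}=(-1)^kz^{k(k+2w+1)}\big(h'_k-z^{b_{w+1}}h'_{k-1}\big)=c_k.$$

So (12) equals $A_1F_{\mathbf r}=F_{\mathbf r1}$, which completes the induction.

It remains to rewrite (11) for $n=N+\delta$. Expanding the numerator and the denominator of $Q_{w+k,n}$ gives

$$G_{N+2k,\,w+k}(n)=\sum_{s=k}^{\lfloor\delta/2\rfloor}h_{s-k}(1,z^2,\dots,z^{2(w+k)})\;e_{\delta-2s}(1,z,\dots,z^n).$$

We apply (2) with $q=z^2$, $i=s-k$ and $L=w+s$, and divide the variables of $e_{s-k}$ by $z^{2L}$. This gives

$$h_{s-k}(1,z^2,\dots,z^{2(w+k)})=z^{(s-k)(s+k+2w+1)}\,e_{s-k}(z^{-2},z^{-4},\dots,z^{-2(w+s)}).$$

The exponent equals $s(s+2w+1)-k(k+2w+1)$. In (11), the factor that multiplies $z^{\sigma(\mathbf r)}e_{\delta-2s}(1,z,\dots,z^n)$ is therefore

$$z^{s(s+2w+1)}\sum_{k=0}^s(-1)^kh_k(z^{b_1},\dots,z^{b_w})\,e_{s-k}(z^{-2},\dots,z^{-2(w+s)})=P_s(z).\tag{13}$$

This proves (6). ∎

The polynomial $e_i(1,z,\dots,z^n)$ counts the $i$-subsets of $[0,n]$ by their sum. Theorem 1 thus expresses the checksums of the supersequences of any word through shifted subset sums, and only the sizes $\delta,\delta-2,\delta-4,\dots$ occur. For $z=1$ we have $P_s(1)=[T^s](1+T)^s=1$, and (6) becomes $|\mathcal I_\delta(\mathbf r)|=\sum_s\binom{n+1}{\delta-2s}=V$.

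## IV. Discussion of the Formula

### A. An Odd Number of Deletions

The following theorem contains Levenshtein's perfectness result as the case $\delta=1$.

**Theorem 2 (Perfectness for Multiple Deletions).** *Let $1\le\delta\le n$. The equality $\ell_a(\mathbf r)=\bar\ell$ holds for all $a\in[0,n]$ and all $\mathbf r\in\mathbb F_2^{n-\delta}$ if and only if $\delta$ is odd and $n+1$ has no odd prime factor $p\le\delta$.*

*Proof:* For a given $\mathbf r$, the equality holds for all $a$ if and only if $F_{\mathbf r}(n;\omega)=0$ for all $\omega$ in (4).

Under the stated condition, each number $\delta-2s$ in (6) is odd and lies in $[1,\delta]$. It is therefore coprime to $n+1$. By (5), every term of (6) vanishes at every $\omega$ in (4).

For the converse, let $\mathbf r$ be the all-zero word. Then $w=0$ and $P_s=1$ for all $s$. If $\delta$ is even, choose $\omega$ of order $n+1>\delta$. Only the term $e_0$ remains, so $F_{\mathbf r}(n;\omega)=1$. If $\delta$ is odd and an odd prime $p\le\delta$ divides $n+1$, choose $\omega$ of order $p$. Then (5) and (6) give

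$$F_{\mathbf r}(n;\omega)=\sum_{l\text{ odd},\ pl\le\delta}\binom{(n+1)/p}{l}>0.\qquad∎$$

In any partition of $\mathbb F_2^n$ into $n+1$ codes, some code has a list of size at least $\bar\ell$. For the parameters of Theorem 2, the partition into VT codes is therefore exactly optimal.

**Example 1 (Three Deletions).** For $\delta=3$, we have $\bar\ell=n(n-1)/6+1$. If $3\nmid n+1$, every list has this size. If $3\mid n+1$, only the two roots of order three contribute to (4), and $F_{\mathbf r}(n;\omega)=\omega^{\sigma(\mathbf r)}(n+1)/3$ for both. The list size is then $\bar\ell+\frac23$ if $a\equiv\sigma(\mathbf r)\bmod 3$, and $\bar\ell-\frac13$ otherwise.

### B. Comparison with Hamming Codes

For even $\delta$, the terms of (11) have alternating signs. At roots of unity of even order, these signs can be removed.

**Lemma 1 (Roots of Even Order).** *Let $n$ be odd and $\delta=2s$. Put $H=(n+1)/2$ and $B=\binom{H-1}{s}$. Let $\mathbf r\in\mathbb F_2^{N}$ have weight $w\le N/2$, and define*

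$$R(z)\triangleq z^{\sigma(\mathbf r)}\sum_{k=0}^sz^{k(k+2w+1)}\,h_k(z^{b_1},\dots,z^{b_w})\,e_{s-k}\big(z^{2(w+k+1)},z^{2(w+k+2)},\dots,z^{2(H-1)}\big).\tag{14}$$

*Then $R$ has nonnegative coefficients with sum $B$, and $F_{\mathbf r}(n;\omega)=(-1)^sR(\omega)$ for every $(n+1)$-th root of unity $\omega$ of even order.*

*Proof:* Since $N$ is odd, $w+s\le H-1$. Let $\omega$ have even order $d$. Then $\omega^2$ has order $d/2$, which divides $H$, and (5) gives

$$\prod_{u=0}^n(1+t\omega^u)=(1-t^d)^{2H/d}=\prod_{u=0}^{H-1}(1-t^2\omega^{2u}).$$

For $z=\omega$ and $k\le s$, it follows that

$$Q_{w+k,n}(t)=\prod_{u=w+k+1}^{H-1}(1-t^2\omega^{2u}).$$

Taking the coefficient of $t^{2(s-k)}$ and inserting it into (11) gives $F_{\mathbf r}(n;\omega)=(-1)^sR(\omega)$. The coefficients of $R$ are nonnegative by (14), and

$$R(1)=\sum_{k=0}^s\Big([T^k](1-T)^{-w}\Big)\binom{H-1-w-k}{s-k}=[T^s]\,(1-T)^{-w}(1-T)^{-(H-w-s)}=B.\qquad∎$$

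**Theorem 3 (VT Codes and Hamming Codes).** *Let $n=2^m-1$ with $m\ge2$, and let $1\le\delta\le n$. The maximum and the minimum of $\ell_0(\mathbf r)$ over $\mathbf r\in\mathbb F_2^{n-\delta}$ equal the maximum and the minimum number of codewords of the Hamming code of length $n$ in a Hamming ball of radius $\delta$. The list sizes of the other VT codes lie between the same two values.*

*For odd $\delta$, both values are $\bar\ell$. For $\delta=2s$ and $B=\binom{(n-1)/2}{s}$, the two values are*

$$\lambda_0=\bar\ell-(-1)^s\frac{B}{n+1}\qquad\text{and}\qquad\lambda_1=\lambda_0+(-1)^sB,$$

*and $\ell_0(0101\cdots0)=\lambda_0$, $\ell_0(1010\cdots1)=\lambda_1$.*

*Proof:* Let $H=(n+1)/2$. We first recall the standard count for the Hamming code. Identify the coordinates with the nonzero vectors of $\mathbb F_2^m$. An error pattern of weight at most $\delta$ is a set of such vectors, and we add the zero vector if the weight and $\delta$ differ in parity. This is a bijection onto the subsets of $\mathbb F_2^m$ of sizes $\delta,\delta-2,\dots$, and the syndrome is the sum of the subset.

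Every nontrivial character $\chi$ of $\mathbb F_2^m$ satisfies $\prod_v(1+t\chi(v))=(1-t^2)^H$. The sum of $\chi$ over the syndromes of all error patterns is therefore zero for odd $\delta$. For $\delta=2s$, it is $\sum_{i\le s}(-1)^i\binom Hi=(-1)^sB$. By Fourier inversion, a ball of odd radius contains $\bar\ell$ codewords. A ball of even radius contains $\lambda_1$ codewords if its center is a codeword, and $\lambda_0$ otherwise.

Now consider the VT codes. For odd $\delta$, Theorem 2 applies. Let $\delta=2s$ and, by (3), let $w\le N/2$. Since $n+1$ is a power of two, every $\omega$ in (4) has even order. Let $\rho_a$ be the sum of those coefficients of $R$ whose exponent is congruent to $a$. Lemma 1 and (4) give

$$\ell_a(\mathbf r)=\bar\ell+(-1)^s\Big(\rho_a-\frac B{n+1}\Big)=\lambda_0+(-1)^s\rho_a.$$

As $0\le\rho_a\le B$, every list size lies between $\lambda_0$ and $\lambda_1$.

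For $\mathbf r=0101\cdots0$, all heights are zero, $\sigma(\mathbf r)=w(w+1)$, and $w+s=H-1$. The polynomial $e_{s-k}$ in (14) then has exactly $s-k$ arguments and equals $z^{H(H-1)-(w+k)(w+k+1)}$. Since $(w+k)(w+k+1)=w(w+1)+k(k+2w+1)$, we obtain $R(z)=Bz^{H(H-1)}$. The number $H$ is even, so $H(H-1)\equiv H$. Hence $\ell_0(\mathbf r)=\lambda_0$ and $\ell_H(\mathbf r)=\lambda_1$. Finally, $\ell_0(\overline{\mathbf r})=\ell_H(\mathbf r)$ by (3). ∎

**Example 2 (Length 15).** For $\mathcal{VT}_0(15)$, Theorem 3 gives the following values. The last row shows the lower bound of [14] on the maximum, rounded up.

| Number of deletions $\delta$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Minimum list size | 1 | 1 | 36 | 120 | 309 | 589 |
| Maximum list size | 1 | 8 | 36 | 141 | 309 | 624 |
| $\lceil\binom n\delta/(n+1)\rceil$ | 1 | 7 | 29 | 86 | 188 | 313 |

### C. Two Deletions

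For two deletions, the list size is about $n/2$ minus the number of ones of $\mathbf r$ at a certain height.

**Theorem 4 (List Size for Two Deletions).** *Let $n\ge4$, let $\mathbf r\in\mathbb F_2^{n-2}$ have heights $b_1,\dots,b_w$, and let $a\in[0,n]$. Put $c=a-\sigma(\mathbf r)$ and $\kappa=|\{u\in[0,n]:2u\equiv c\}|$. Then*

$$\ell_a(\mathbf r)=\frac{n+1-\kappa}2+\big|\{u\in[0,w]:2u\equiv c\}\big|-\big|\{j\in[1,w]:b_j+2w+2\equiv c\}\big|.\tag{15}$$

*For every $a$, the maximum of $\ell_a(\mathbf r)$ over $\mathbf r$ is $\lfloor n/2\rfloor+1$. For some $a$ and $\mathbf r$, the list size is one.*

*Proof:* By (7), $P_0=1$ and

$$P_1(z)=\sum_{u=0}^wz^{2u}-\sum_{j=1}^wz^{b_j+2w+2}.$$

Exactly $(n+1-\kappa)/2$ two-element subsets of $[0,n]$ have a sum congruent to $c$. So (15) follows from (6).

We have $\kappa=1$ for even $n$, and $\kappa\in\{0,2\}$ for odd $n$. For the upper bound, assume $w\le N/2$, so that the second term of (15) is at most one. If $\kappa\ge1$, the first term is $\lfloor n/2\rfloor$. If $\kappa=0$, the first term is $\lfloor n/2\rfloor+1$ and the second one is zero. In both cases, $\ell_a(\mathbf r)\le\lfloor n/2\rfloor+1$.

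The all-zero word attains this bound for $a=0$. If $\mathbf r$ has a single one, in position $p\in[1,n-2]$, then $b_1+2w+2=p+2\in[3,n]$. The bound is thus attained for $c=0$ and $c=2$, that is, for $a=p$ and $a=p+2$. Since $n\ge4$, this covers all $a\in[1,n]$.

Finally, let $\mathbf r=0101\cdots$, so that $w=\lfloor n/2\rfloor-1$ and all heights are zero. For $c\equiv2w+2$, formula (15) gives $\lfloor n/2\rfloor+0-w=1$. ∎

## V. Bounds for Any Length and Any Number of Deletions

In this section, we show that the very short lists of Theorem 4 occur only for two deletions. For all $\delta\ge3$, VT codes are asymptotically perfect, without any condition on the parity of $\delta$ or on the factors of $n+1$.

**Theorem 5 (Uniform Bounds on the List Size).** *There are an absolute constant $C$ and constants $C_\delta$ depending only on $\delta$ such that, for all $1\le\delta\le n$, $a\in[0,n]$ and $\mathbf r\in\mathbb F_2^{n-\delta}$,*

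$$|\ell_a(\mathbf r)-\bar\ell|\le\min\big\{C_\delta\,n^{\lfloor\delta/2\rfloor},\;C\,V^{9/10}\big\}.\tag{16}$$

*For $3\le\delta\le n$, it follows that $\ell_a(\mathbf r)=(1+O(1/n))\,\bar\ell$, with an absolute implied constant.*

*Proof:* We may assume $w\le N/2$. By (4), it suffices to bound $|F_{\mathbf r}(n;\omega)|$ for $\omega$ of order $d\ge2$ with $d\mid n+1$. Counting the monomials in (13) gives

$$|P_s(\omega)|\le\sum_{k=0}^s\binom{w+k}k\binom{w+s}{s-k}=2^s\binom{w+s}s.$$

With (5) and (6), we obtain

$$|F_{\mathbf r}(n;\omega)|\le\sum_{2s+dl=\delta}2^s\binom{w+s}s\binom{(n+1)/d}l=[t^\delta]\,\frac{(1+t^d)^{(n+1)/d}}{(1-2t^2)^{w+1}}.\tag{17}$$

For fixed $\delta$, each summand is $O(n^{s+l})$ with $s+l\le\lfloor\delta/2\rfloor$. This proves the first bound in (16).

For the second bound, let first $d=2$. If $\delta$ is odd, then (17) is zero. If $\delta=2s$, Lemma 1 gives

$$|F_{\mathbf r}(n;-1)|\le\binom{(n-1)/2}{s}\le\binom{n-1}{2s}^{1/2}\le V^{1/2}.$$

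Now let $d\ge3$. The series in (17) has nonnegative coefficients. Therefore, for every real $t$ with $0<t^2<1/2$ and $t>0$,

$$|F_{\mathbf r}(n;\omega)|\le t^{-\delta}\exp\Big(\frac{(n+1)t^3}3\Big)(1-2t^2)^{-N/2-1}.\tag{18}$$

If $\delta>n/2$, choose $t^2=1/3$. The right-hand side of (18) becomes

$$3^{n/2+1}\exp\Big(\frac{n+1}{9\sqrt3}\Big)=O(2^{0.89n}).$$

This is $O(V^{9/10})$ because $V\ge2^{n-1}$.

If $\delta\le n/2$, put $\beta=\delta/n$ and $E=\beta^{-\delta}(1-\beta)^{-N}$. The binary entropy of $\beta$ is at least $2\beta$, so $E\ge4^\delta$. Choose $t^2=\beta/2$. Then $t\le1/2$ and $(n+1)t^3/3\le\delta/12+1/24$. Since $\sqrt2\exp(1/12)<4^{1/3}$, inequality (18) yields

$$|F_{\mathbf r}(n;\omega)|\le3\big(\sqrt2\exp(1/12)\big)^\delta E^{1/2}\le3E^{5/6}.$$

The standard estimate $\binom n\delta\ge E/\sqrt{8\delta(1-\beta)}$ from [11, Ch. 10, Lemma 7] gives $V\ge E/(2\sqrt{\log_2E})$. Hence $E^{5/6}=O(V^{9/10})$, which completes the proof of (16).

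For the last statement, note that $V\ge(n/i)^i$ for every $i\in[1,\delta]$. If $\delta\ge20$, the second bound in (16) gives a relative error of at most $C(n+1)V^{-1/10}=O(1/n)$. For the finitely many $\delta\in[3,19]$, the first bound gives a relative error of $O(n^{1-\lceil\delta/2\rceil})=O(1/n)$. ∎

By Theorem 3, the exponent $\lfloor\delta/2\rfloor$ in (16) cannot be lowered for even $\delta$. We have not optimized the exponent $9/10$.

For fixed $\delta\ge3$, every list thus consists of $(1+O(1/n))\,n^{\delta-1}/\delta!$ codewords. The decoder of [14] makes $O(n^{\delta-1})$ calls to a linear-time single-deletion decoder. On every input, its cost has the same order as the number of bits in the list.

## VI. List Decoding of Insertions

The averaging argument of [14] gives no lower bound for insertions, because the size of a deletion ball depends on its center. The preceding results hold for each individual received word, and so they can be applied to the deletion balls that are also insertion balls. Denote the maximum list size for $\epsilon$ insertions by

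$$\ell_a^{\mathsf I}\triangleq\max_{\mathbf r\in\mathbb F_2^{n+\epsilon}}|\mathcal{VT}_a(n)\cap\mathcal D_\epsilon(\mathbf r)|.$$

The upper bound in the next theorem is a constant-weight packing bound of the kind given by Yang [15]. Its short proof is included for completeness.

**Theorem 6 (Maximum List Size for Insertions).** *Let $1\le\epsilon\le n$ and $a\in[0,n]$, and let $\mathbf u=0101\cdots$ have length $n-\epsilon$. Then*

$$\max\{\ell_a(\mathbf u),\ell_a(\overline{\mathbf u})\}\le\ell_a^{\mathsf I}\le\frac1{n+1}\binom{n+\epsilon}\epsilon.\tag{19}$$

*For $2\le\epsilon\le\sqrt n$, it follows that*

$$\ell_a^{\mathsf I}=\Big(1+O\Big(\frac{\epsilon^2}n\Big)\Big)\frac{n^{\epsilon-1}}{\epsilon!}.$$

*Proof:* For $\mathbf x\in\mathbb F_2^n$, put $x_0=1$, and let $\nu$ be the number of $i\in[1,n]$ with $x_i=x_{i-1}$. The shortest prefix of $0101\cdots$ that contains $\mathbf x$ has length $n+\nu$. The longest prefix that is contained in $\mathbf x$ has length $n-\nu$. If $\mathbf v$ is the prefix of length $n+\epsilon$, then both $\mathcal D_\epsilon(\mathbf v)$ and $\mathcal I_\epsilon(\mathbf u)$ consist of the words with $\nu\le\epsilon$. So these two sets are equal, and the same holds for $\overline{\mathbf v}$ and $\overline{\mathbf u}$. This proves the lower bound.

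For the upper bound, choose for each codeword in the list of $\mathbf r$ a set of $\epsilon$ positions whose deletion produces it. If two of these sets shared $\epsilon-1$ positions, two codewords would have a common supersequence of length $n+1$. This is impossible, since VT codes correct one insertion. Hence $\epsilon\,\ell_a^{\mathsf I}\le\binom{n+\epsilon}{\epsilon-1}$, which is the upper bound in (19).

For $\epsilon\le\sqrt n$, both $\binom n\epsilon$ and $\binom{n+\epsilon}\epsilon$ equal $(1+O(\epsilon^2/n))\,n^\epsilon/\epsilon!$. If $\epsilon\ge3$, Theorem 5 gives $\ell_a(\mathbf u)\ge(1-O(1/n))\binom n\epsilon/(n+1)$, and the statement follows.

If $\epsilon=2$, the negative term in (15) vanishes for $\mathbf u$ unless $a\equiv\lfloor n/2\rfloor(\lfloor n/2\rfloor+1)$. Outside this residue, $\ell_a(\mathbf u)\ge(n-1)/2$. By (3), we also have $\ell_a(\overline{\mathbf u})\ge(n-1)/2$ unless $a\equiv\lceil n/2\rceil^2$. The two exceptional values differ by $\pm\lceil n/2\rceil\not\equiv0$. Hence $(n-1)/2\le\ell_a^{\mathsf I}\le(n+2)/2$ for every $a$. ∎

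For any fixed number of at least two errors, the maximum list sizes of a VT code for insertions and for deletions are therefore asymptotically equal. The factor of two that separates the average list sizes for two errors in [1] disappears in the worst case.

**Corollary 1 (Insertions and Deletions).** *Fix $\epsilon,\delta\ge0$ with $\tau=\epsilon+\delta\ge2$. At most $(1+O(1/n))\,n^{\tau-1}/(\epsilon!\,\delta!)$ codewords of $\mathcal{VT}_a(n)$ can be turned into a given word by $\epsilon$ insertions and $\delta$ deletions.*

*Proof:* For $\delta=0$, this is Theorem 6. For $\delta\ge1$, each such codeword contains one of the at most $\binom{n+\epsilon-\delta}{\epsilon}$ subsequences of length $n-\delta$ of the given word. By Theorems 2, 4 and 5, each of these subsequences lies in at most $(1+O(1/n))\,n^{\delta-1}/\delta!$ codewords. ∎

For fixed $\tau\ge3$ and large $n$, this is below the value $n^{\tau-1}$ that was suggested in [14] as a possible upper bound.
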